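# Latent correlation estimates in mixed-type multivariate regression can collapse to rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the approximate maximum likelihood method of Ekvall and Molstad (2022) can break down when there are many Bernoulli responses. We consider correctly specified, intercept-only models with $r$ Bernoulli responses and unit latent variances. We omit the method's optional stabilizing penalties and let the sample size tend to infinity before $r$ does. When the intercepts are equal and all latent correlations equal $\rho$, there is a sharp threshold for $r\rho$, about $4.54$ for zero intercepts. Above it, every permutation-symmetric fixed point of the algorithm has correlations $1-O(1/r)$; below it, one has correlations $O(1/r)$. For zero intercepts we also bound all fixed points, symmetric or not. If each latent variable is weakly predictable from the others but their covariance matrix has a large eigenvalue, then every fixed point underestimates the variance of some linear combination by a large factor. Finally, if the updates are solved to global optimality, starting at the truth, then independent fair coin flips give estimated correlations whose mean absolute value is about $0.875$ after one iteration and $0.996$ after two.

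## 1 Introduction

A latent normal vector is a convenient way to model dependence between responses of different types. Ekvall and Molstad (2022) leave its covariance matrix unstructured and estimate it by a variant of penalized quasi-likelihood, or PQL (Schall, 1991; Breslow and Clayton, 1993). With Bernoulli responses and no predictors, their model is

$$
Y_j\mid W\sim \mathrm{Ber}\{p(W_j)\}\ \text{ independently},\qquad W\sim \mathrm N_r(\beta,\Sigma),\qquad \Sigma_{11}=\dots=\Sigma_{rr}=1, \tag{1}
$$

where $p(t)=1/(1+e^{-t})$. The diagonal is fixed for identifiability. Their algorithm alternates between linearizing the model at the conditional modes of the latent vectors and maximizing the resulting normal working likelihood. It is designed to be practical for large $r$, and they leave the asymptotic properties of such estimators as a topic for future research.

Our goal is to find out how far their favorable results for small $r$ can be extended. Some bias is expected from PQL, so the natural hope is for an error bound that is moderate uniformly in $r$. We show that no such bound holds. The following example illustrates the cause.

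**Example 1.** Suppose $\beta=0$ and $\Sigma=I_r$, so that the responses are independent fair coin flips. Start the algorithm at these true values and give it infinitely many observations. The linearized responses have covariance matrix $4.288\,I_r$, to three decimals, while the working model assigns them $\Sigma+4.163\,I_r$. The first update therefore minimizes

$$
\sum_{i=1}^r\Big\{\log(\lambda_i+4.163)+\frac{4.288}{\lambda_i+4.163}\Big\},
$$

where the $\lambda_i$ are the eigenvalues of $\Sigma$. Each term is smallest at $\lambda_i\approx0.125$, but the eigenvalues must sum to $r$. Moving $r-1$ of them from $1$ to $0.125$ gains about $0.016$ each, and putting the remainder in the last one costs only $\log r+O(1)$. When $r=200$, the matrix with all correlations equal to $0.875$ already fits better than the truth.

The example leaves open whether later iterations repair the error, and whether a local optimizer avoids it. We give three results on these questions. In each, the sample size is infinite or tends to infinity with $r$ fixed.

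Theorem 3.1 treats equal intercepts and equal correlations $\rho$. It finds the exact threshold for $r\rho$ above which all symmetric fixed points have correlations near one, and Corollary 3.2 transfers this to runs started at the identity. Theorem 3.3 treats zero intercepts and weak dependence with a large eigenvalue, and shows that no fixed point is accurate, whatever the starting value. Theorem 4.1 follows Example 1 through any fixed number of exact updates and shows that the iterations make the error worse.

Earlier theory for PQL addresses different regimes. Breslow and Lin (1995) and Lin and Breslow (1996) expand the bias for small variance components, which PQL tends to underestimate with binary data. Bellamy et al. (2005) show that the bias of cluster-level effects vanishes as clusters grow. Ning et al. (2026) prove consistency and asymptotic normality when the clusters grow in number and size. They assume a fixed number of random effects per cluster and do not study estimation of their covariance matrix. In (1) each response has its own random effect, and increasing $r$ turns a downward bias in the variances into the largest possible upward bias in the correlations.

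The closest precedent for the mechanism is Améndola and Zwiernik (2021), who study the normal likelihood for correlation matrices. They show in dimension three that the identity is not the maximizer when the sample covariance matrix is a small multiple of it. They also show that the equicorrelation model can have three critical points. Example 1 is a high-dimensional instance of their first observation. The additional difficulty here is that the working responses and their weights are random and change with the estimate. We need inequalities showing that the underdispersion in Example 1 persists when they do.

## 2 Model and algorithm

### 2.1 Specification

Let $\mathbb M$ be the set of positive semi-definite $r\times r$ matrices with unit diagonal, $r\ge2$. The data follow (1) with parameters $\beta_0$ and $\Sigma_0\succ0$. Let $P_0$ be the distribution of $Y$ and $P_n$ the empirical distribution of $n$ independent copies. The algorithm can be run with either, and $\mathbb E$ denotes the average over $y$ under the distribution $P$ in use. We write $d=p'=p(1-p)$, apply scalar functions elementwise, and denote the Euclidean norm by $|\cdot|$.

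Given $(\beta,\Sigma)\in\mathbb R^r\times\mathbb M$, the expansion point $w$ for a response $y$ is the conditional mode of $W$. It is determined by

$$
w=\beta+\Sigma s,\qquad s=y-p(w). \tag{2}
$$

These are the first-order conditions of a strongly concave problem in $\xi$, where $w=\beta+\Sigma^{1/2}\xi$. They have a unique solution for every $y\in\mathbb R^r$, also when $\Sigma$ is singular, and it is smooth in $(y,\beta,\Sigma)$.

Put $D=\operatorname{diag}\{d(w)\}$ and $z=w+D^{-1}s$. Up to scaling and an additive constant, the working objective of Ekvall and Molstad (2022, Section 3.1) is

$$
h(\beta',\Sigma')=\mathbb E\big\{\log\det(\Sigma'+D^{-1})+(z-\beta')^{\mathsf T}(\Sigma'+D^{-1})^{-1}(z-\beta')\big\}. \tag{3}
$$

One iteration computes the expansion points and then minimizes (3) over $\mathbb R^r\times\mathbb M$. Their Algorithm 1 does the minimization locally, by weighted least squares for $\beta'$ and inertial projected gradient steps for $\Sigma'$. It also allows two stabilizing penalties in the update of $w$ and a lower bound on the eigenvalues. We set all three to zero.

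### 2.2 Fixed points

Define

$$
B=(\Sigma+D^{-1})^{-1},\qquad H=\Sigma^{1/2}(I+\Sigma^{1/2}D\Sigma^{1/2})^{-1}\Sigma^{1/2}=(I+\Sigma D)^{-1}\Sigma .
$$

Differentiating (2) and using these definitions gives

$$
\partial w/\partial y=H,\qquad \partial s/\partial\beta=-B,\qquad B\Sigma=DH,\qquad HDH\preceq H\preceq\Sigma. \tag{4}
$$

Since $z-\beta=B^{-1}s$, the gradients of $h$ at $(\beta',\Sigma')=(\beta,\Sigma)$ are $-2\mathbb Es$ and

$$
G=\mathbb E(B-ss^{\mathsf T}).
$$

We call $(\beta,\Sigma)$ a *fixed point* for $P$ if the non-negative residual

$$
R_P(\beta,\Sigma)=|\mathbb Es|+\max_{\Gamma\in\mathbb M}\operatorname{tr}\{G(\Sigma-\Gamma)\}
$$

is zero. This is only a first-order condition. It holds at any point that the iteration leaves unchanged, whether (3) is minimized locally or globally.

**Lemma 2.1.** *Suppose $0<\mathbb Ey_j<1$ for every $j$. For each $\Sigma\in\mathbb M$ there is exactly one $\beta(\Sigma)$ with $\mathbb Es=0$, and it is continuous in $\Sigma$. A fixed point exists. For fixed $r$, almost surely, every sequence of fixed points for $P_n$ is bounded and its limit points are fixed points for $P_0$.*

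All proofs are in the Supplementary Materials, which follow the Discussion.

## 3 Estimation with local updates

### 3.1 A sharp threshold

Let $\Sigma(c)=(1-c)I+c11^{\mathsf T}$ for $-1/(r-1)\le c\le1$, and call $(b1,\Sigma(c))$ a *symmetric* point. We assume here that the truth is symmetric, with $\beta_0=b_01$ and $\Sigma_0=\Sigma(\rho_r)$, where $b_0$ is fixed and $0\le\rho_r<1$. The fitted matrix still ranges over all of $\mathbb M$.

The threshold comes from a scalar version of (2). For $m\in\mathbb R$, $v\ge0$ and $y\in\{0,1\}$, let $\sigma_y=\sigma_y(m,v)$ solve $\sigma_y=y-p(m+v\sigma_y)$, and put

$$
a_y=\frac{d(m+v\sigma_y)}{1+v\,d(m+v\sigma_y)}=-\frac{\partial\sigma_y}{\partial m}.
$$

Let $S$, $A$ and $T$, as functions of $(m,v,q)$, be the means of $\sigma_y$, $a_y$ and $\sigma_y^2$ when $y\sim\mathrm{Ber}(q)$. With $Z$ standard normal, define

$$
\pi_0=\mathrm E\,p(b_0+Z),\qquad \bar d=\mathrm E\,d(b_0+Z),\qquad \theta=\frac{\bar d^{\,2}}{\pi_0(1-\pi_0)}.
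$$

Let $b_*$ solve $S(b_*,1,\pi_0)=0$, and let $A_*$ and $T_*$ be the values of $A$ and $T$ at $(b_*,1,\pi_0)$. The ratio $\chi=T_*/A_*$ measures the underdispersion. It lies in $[2/3,1)$ by Lemma B.1. Finally, let

$$
K_*=\frac{(2\chi-1)^2}{4\chi(1-\chi)\theta}.
$$

**Theorem 3.1.** *Suppose $\beta_0=b_01$ and $\Sigma_0=\Sigma(\rho_r)$. Symmetric fixed points for $P_0$ exist and have the following properties.*

*(i) Every one satisfies $c(1-c)\le 90/(\bar d^{\,3}r)$.*

*(ii) If $\liminf r\rho_r>K_*$, then for all large $r$ every one satisfies $c\ge1-C/r$, where $C$ depends only on $b_0$.*

*(iii) If $r\rho_r\to K<K_*$, then for all large $r$ there is one with $|c|=O(1/r)$.*

By part (i), the limiting estimate is essentially zero or one, whatever the true correlation. Part (ii) covers every fixed $\rho>0$, and also correlations that tend to zero.

**Example 2.** If $b_0=0$, then $\chi\approx0.830$, $\theta\approx0.171$ and $K_*\approx4.54$. Take $\rho_r=5/r$. The eigenvalues of $\Sigma_0$ lie between $1-5/r$ and $6$, and guessing $I_r$ gives an error of $5/r$ in each correlation. At every symmetric fixed point, the error in each correlation tends to one.

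To connect the theorem with the algorithm applied to a sample, call each of the following a *step*: an update of the expansion points, a least squares update of $\beta$, or one projected gradient update of $\Sigma$.

**Corollary 3.2.** *In the setting of Theorem 3.1(ii), for every large $r$ there is an $\eta>0$ with the following property. Fix any $N$. Run the algorithm on $P_n$ from $(0,I)$ for at most $N$ steps, with step sizes and inertia parameters chosen in any way from a fixed bounded set. Almost surely, for all large $n$, if the output satisfies $R_{P_n}\le\eta$, then all its correlations exceed $1-2C/r$.*

### 3.2 A bound for all fixed points

A different starting value might lead to a fixed point that is not symmetric. The next result assumes no permutation symmetry of either the estimate or the truth. Let $\nu_j(\Sigma)=\min\{a^{\mathsf T}\Sigma a:a_j=1\}$ be the conditional variance of $W_j$ given the other latent variables. Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues, and put

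$$
\alpha(\Sigma)=\min_{a\ne0}\frac{a^{\mathsf T}\Sigma a}{a^{\mathsf T}\Sigma_0a}.
$$

An accurate estimate has $\alpha(\Sigma)$ near one.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds. Suppose $\beta_0=0$ and $\nu_j(\Sigma_0)\ge1-\rho$ for every $j$. If $(\beta,\Sigma)$ is a fixed point for $P_0$ and $f$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$, then*

$$
\sum_{j=1}^r f_j^2\,\nu_j(\Sigma)^2\le C(\lambda^{-1}+\rho). \tag{5}
$$

*Moreover,*

$$
\alpha(\Sigma)\le C\{\lambda_1(\Sigma_0)^{-1/3}+\rho^{1/2}\}. \tag{6}
$$

*For fixed $r$, the bound (6) holds almost surely for the limit superior of $\alpha$ along any sequence of fixed points for $P_n$.*

Inequality (5) says that a fixed point can have a large principal component only if the variables carrying it are estimated to be almost linear functions of the others. The true conditional variances are at least $1-\rho$. For example, if $\Sigma_0=\Sigma(r^{-2/5})$, then every fixed point underestimates the variance of some linear combination by a factor of order at least $r^{1/5}$. We have not optimized $C$, and the value given by the proof is large.

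## 4 Estimation with exact updates

Theorem 3.1(iii) leaves a good fixed point when dependence is weak enough. Solving the updates more accurately does not help the algorithm stay there. Set $v_0=1$ and define recursively

$$
\omega_k(1+e^{\omega_k})=v_k,\qquad v_{k+1}=\omega_k^2-2(1+e^{-\omega_k})(\sinh\omega_k-\omega_k). \tag{7}
$$

Since $\omega_k\le v_k/2$, and $\sinh\omega-\omega\le\omega^3/5$ on $[0,1/2]$, we have $0<v_{k+1}<v_k^2/4$. Numerically, $v_1\approx0.125$ and $v_2\approx0.0035$.

**Theorem 4.1.** *Suppose $\beta_0=0$ and $\Sigma_0=I$. Start at $(\beta^{(0)},\Sigma^{(0)})=(0,I)$, and at each iteration take any global minimizer of (3). For every $k\ge1$ there is a $C_k$ such that, for $r\ge3$ and $P=P_0$,*

$$
\min_{u\in\{-1,1\}^r}\frac1{r^2}\big\|\Sigma^{(k)}-v_kI-(1-v_k)uu^{\mathsf T}\big\|_F^2\le\frac{(\log r)^{C_k}}{r}. \tag{8}
$$

*For fixed $r$ and $P=P_n$, the limit superior of the left-hand side satisfies the same bound almost surely.*

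Thus the mean absolute estimated correlation after $k$ iterations tends to $1-v_k$ as $r\to\infty$. That number tends to one doubly exponentially in $k$.

## 5 Discussion

We have shown that the error of the working likelihood estimator can be as large as the parameter set allows in correctly specified models. The failure belongs to the estimator. By Lemma 2.1 of Ekvall and Molstad (2022), matching the means and pairwise products of the responses estimates (1) consistently for every fixed $r$. The cause is the combination of two devices: linearization makes the Bernoulli responses look underdispersed, and the identifiability constraint prevents the variances from absorbing this. The fit then removes variance from most directions and stores it in a few.

Our results concern large $r$. They do not conflict with the main simulations of Ekvall and Molstad, which have three Bernoulli responses, and we draw no conclusion about their data examples. We have not treated predictors, other response types, or positive stabilizing penalties, and we give no rates in $n$. We also have not shown that non-symmetric fixed points are close to rank one. For those, Theorem 3.3 gives only (5) and (6).

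## Supplementary Materials

### A Proof of Lemma 2.1

Since $|s_j|<1$ and $|\Sigma_{jk}|\le1$, we have $|w_j-\beta_j|\le r$. Hence $\mathbb Es_j$ has the sign of $\operatorname{logit}(\mathbb Ey_j)-\beta_j$ whenever this difference exceeds $r$ in absolute value. By (4), $\mathbb Es$ is the gradient in $\beta$ of a function with negative definite Hessian $-\mathbb EB$. Maximizing that function over a large box gives a unique zero $\beta(\Sigma)$, which satisfies $|\beta_j-\operatorname{logit}\mathbb Ey_j|\le r$. It is continuous by the implicit function theorem.

Brouwer's theorem, applied to the projection onto $\mathbb M$ of $\Sigma-G(\beta(\Sigma),\Sigma)$, gives a fixed point. The last claim follows from the bound on $\beta(\Sigma)$, the joint continuity of $R_P(\beta,\Sigma)$ in its three arguments, and $P_n\to P_0$. ∎

### B Proofs for Section 3.1

Write $V(q)=q(1-q)$. Because $p$ is increasing and $1/4$-Lipschitz,

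$$
(1+v/4)^{-1}\le\sigma_1-\sigma_0\le1. \tag{9}
$$

Let $q(m,v)=-\sigma_0/(\sigma_1-\sigma_0)$, so that

$$
S(m,v,q)=(\sigma_1-\sigma_0)\{q-q(m,v)\}.
$$

The function $q(m,v)$ is continuous and increases strictly from $0$ to $1$ in $m$.

**Lemma B.1.** *If $0\le v\le1$ and $q=q(m,v)$, then $A-T\ge vV(q)^3/5$ and $T\ge2A/3$.*

*Proof.* Put $x=\sigma_1$, $x'=-\sigma_0$ and $\Delta=1-x-x'$. By (9), $0\le\Delta\le1/5$. Let $k=qx=(1-q)x'=V(q)(1-\Delta)$. Then

$$
T=k(1-\Delta),\qquad A=k\Big\{\frac{1-x}{1+vx(1-x)}+\frac{1-x'}{1+vx'(1-x')}\Big\}.
$$

In particular $A\le k(1+\Delta)$, which gives $T\ge2A/3$.

The fitted probabilities are $1-x$ and $x'$, and their logits differ by $v(x+x')$. Therefore

$$
v(x+x')=\log\Big(1+\frac{\Delta}{xx'}\Big)\le\frac{\Delta}{xx'}. \tag{10}
$$

Using $1-x=x'+\Delta$, $1-x'=x+\Delta$ and $4xx'\le(x+x')^2$, we get

$$
x(1-x)^2+x'(1-x')^2\le xx'(x+x')+\Delta(1-\Delta).
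$$

Now $1/(1+t)\ge1-t$ and (10) give

$$
A-T\ge k\{2\Delta-\Delta-v\Delta(1-\Delta)\}=k\Delta(1-v+v\Delta).
$$

By (10) again, $\Delta\ge vV(q)(1-\Delta)^3\ge vV(q)/2$. This implies $1-v+v\Delta\ge V(q)/2$. Since $k\ge4V(q)/5$, the result follows. ∎

**The score at a symmetric point.** At $(b1,\Sigma(c))$, put $v=1-c$, $\kappa=rc$ and $\bar y=r^{-1}\sum_jy_j$. Equation (2) becomes

$$
s_j=\sigma_{y_j}(m,v),\qquad m=b+\kappa S(m,v,\bar y).
$$

From now on $S$, $A$ and $T$ are evaluated at this random $(m,v,\bar y)$. The matrix $B$ is the inverse of $\operatorname{diag}(1/a_{y_j})+c11^{\mathsf T}$. The Sherman–Morrison formula gives

$$
\Psi:=\frac{1^{\mathsf T}G1-\operatorname{tr}G}{r}=\mathbb E\Big\{\frac{A}{1+\kappa A}-rS^2-(A-T)\Big\}+e,\qquad |e|\le\frac1{4r}. \tag{11}
$$

Here $e=r^{-1}\mathbb E\{c\sum_ja_{y_j}^2/(1+\kappa A)\}$, and the bound uses $a_y\le1/4$ and $\kappa\ge-2$.

Exchangeability of $P_0$ makes all off-diagonal elements of $G$ equal, so

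$$
\operatorname{tr}\{G(\Gamma-\Sigma)\}=\frac{\Psi}{r-1}\,(1^{\mathsf T}\Gamma1-1^{\mathsf T}\Sigma1),\qquad\Gamma\in\mathbb M.
$$

The quantity $1^{\mathsf T}\Gamma1$ ranges over $[0,r^2]$. Thus a symmetric point is a fixed point exactly when $\mathbb ES=0$ and one of the following holds: $\Psi=0$; $\Psi\ge0$ and $c=-1/(r-1)$; or $\Psi\le0$ and $c=1$. By uniqueness, $\beta(\Sigma(c))$ is a multiple of $1$. Along this curve $\Psi$ is continuous in $c$, so a symmetric fixed point exists.

**Lemma B.2.** *Consider a sequence of symmetric points with $\mathbb ES=0$ and $\kappa\to\kappa_0\in[-1,\infty)$. If $\Psi\ge0$ along the sequence, then $r\rho_r$ is bounded. If $r\rho_r\to K<\infty$, then*

$$
\Psi\to A_*\{\xi-\chi(1+K\theta)\xi^2-(1-\chi)\},\qquad \xi=\frac1{1+\kappa_0A_*}. \tag{12}
$$

*Proof.* Let $q_r=q(b,v)$. The mean value theorem in $m$, together with $m-b=\kappa S$, gives

$$
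S=J_r(\bar y-q_r),\qquad J_r=\frac{\sigma_1(b,v)-\sigma_0(b,v)}{1+\kappa A(\tilde m,v,\bar y)},
$$

for some $\tilde m$ between $b$ and $m$. By (9), $J_r$ lies between two positive constants.

The Hermite expansion of $p(b_0+\cdot)$ gives

$$
\rho_r\bar d^{\,2}\le\operatorname{cov}(Y_1,Y_2)\le\rho_r\bar d^{\,2}+\rho_r^2/4.
$$

If $\Psi\ge0$, then (11) bounds $r\mathbb ES^2$. This bounds $r\operatorname{var}(\bar y)$ and hence $r\rho_r$.

Now suppose $r\rho_r\to K$. The variable $N_r=\sqrt r(\bar y-\pi_0)$ has mean zero, and its variance tends to $V(\pi_0)(1+K\theta)$. Write $W_j=b_0+\sqrt{\rho_r}\,U+\sqrt{1-\rho_r}\,Z_j$ with independent standard normal variables. Given $U$, $r\bar y$ is binomial, and its success probability is a $\sqrt{\rho_r}/4$-Lipschitz function of $U$. Hence $N_r$ has bounded fourth moments.

The equation $\mathbb ES=0$ says

$$
\sqrt r(q_r-\pi_0)=\mathbb E(J_rN_r)/\mathbb EJ_r,
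$$

which is bounded. It follows that $q_r\to\pi_0$ and $b\to b_*$, and that $S\to0$ and $m\to b_*$ in probability. Therefore $A\to A_*$, $T\to T_*$ and $J_r\to\xi\{\sigma_1(b_*,1)-\sigma_0(b_*,1)\}$, boundedly in probability. The last display then tends to zero. Since $T_*=\{\sigma_1(b_*,1)-\sigma_0(b_*,1)\}^2V(\pi_0)$, uniform integrability gives $r\mathbb ES^2\to T_*(1+K\theta)\xi^2$. Substitution in (11) proves (12). ∎

**Proof of Theorem 3.1.** For (i) we may assume $0<c<1$, so that $\Psi=0$. The function $A-T$ is affine in its third argument, with slope at most $5/4$ in absolute value. Also $|\bar y-q(m,v)|\le5|S|/4$, and $V^3$ is $1$-Lipschitz. Lemma B.1 thus gives

$$
A-T\ge vV(\bar y)^3/5-2|S|.
$$

Using $A/(1+\kappa A)\le1/\kappa$ and $2|S|-rS^2\le1/r$ in (11), we obtain

$$
c(1-c)\,\mathbb EV(\bar y)^3\le\frac{45}{4r}.
$$

Moreover, $\mathbb EV(\bar y)=(1-1/r)\mathrm E\{Y_1(1-Y_2)\}\ge\bar d/2$, by conditioning on $U$ and using concavity of $V$. Jensen's inequality completes the proof of (i).

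For (ii), take $C=180/\bar d^{\,3}$. By (i), every symmetric fixed point has $c\ge1-C/r$ or $\kappa\le C$. Suppose the second case occurs along a subsequence. Then eventually $c<1$, so $\Psi\ge0$. By Lemma B.2 we may pass to a further subsequence on which $\kappa$ converges and $r\rho_r\to K\in(K_*,\infty)$. The maximum over $\xi$ of the expression in braces in (12) is

$$
\frac1{4\chi(1+K\theta)}-(1-\chi).
$$

This is negative exactly when $K>K_*$, contradicting $\Psi\ge0$.

For (iii), the maximum is positive and is attained at $\xi=1/\{2\chi(1+K\theta)\}\in(0,1)$, which corresponds to some $\kappa_1>0$. At $\kappa_0=-1/2$ we have $\xi>1$. There the expression in braces is at most $(\xi-1)\{1-\chi(\xi+1)\}<0$. For large $r$, therefore, $\Psi$ has a zero along the curve $(\beta(\Sigma(c)),\Sigma(c))$ with $-1/2<rc<\kappa_1$. ∎

**Proof of Corollary 3.2.** Fix a large $r$. On the symmetric points with $c\le1-2C/r$, the residual $R_{P_0}$ is continuous and positive. It stays away from zero as $|b|\to\infty$. Choose $\eta>0$ below its infimum.

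Suppose the conclusion fails along a subsequence for which $P_n\to P_0$. Pass to a further subsequence on which the list of steps is the same and all step sizes and inertia parameters converge. Each step is continuous in $P$, in these parameters, and in the current state. The state consists of the iterates and the table of expansion points for all $y\in\{0,1\}^r$. Each step also commutes with permutations of the responses.

Since $P_0$ and the starting value are permutation invariant, the outputs converge to a symmetric point. It has $c\le1-2C/r$ and $R_{P_0}\le\eta$, a contradiction. ∎

### C Proof of Theorem 3.3

The main step is a deterministic inequality about changing one response.

**Lemma C.1.** *Let $\beta=0$ and $\Sigma\in\mathbb M$. Fix $j$ and all coordinates of $y$ except $y_j=t\in[0,1]$. Regard $w_j$ and $\varphi=d(w_j)H_{jj}-s_jw_j$ as functions of $t$, and put $M=\min\{1,\max(|w_j(0)|,|w_j(1)|)\}$. Then*

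$$
M\ge\frac25\nu_j(\Sigma),\qquad \min\{\varphi(0),\varphi(1)\}\ge-M,\qquad\frac{\varphi(0)+\varphi(1)}2\ge\frac{M^2}{400}.
$$

*Proof.* Write $g(t)=H_{jj}$ and $\Delta=w_j(1)-w_j(0)$. By (4), $\Delta=\int_0^1g\le1$. We have

$$
H\succeq4I-4(I+\Sigma/4)^{-1},\qquad \Sigma\succeq\nu_j(\Sigma)e_je_j^{\mathsf T},
$$

so $g\ge4\nu_j(\Sigma)/5$. The first claim follows from $M\ge\Delta/2$. At $t=0$ and $t=1$ we have $s_jw_j\le\min(|w_j|,1)$, which gives the second claim.

For the third, write $d_l$, $d_l'$ and $d_l''$ for $d$ and its derivatives at $w_l$. The differential of $H$ is $-H(\mathrm dD)H$, and $\partial w_l/\partial t=H_{lj}$. Therefore

$$
g'=-\sum_ld_l'H_{jl}^3,\qquad g''=-\sum_ld_l''H_{jl}^4+3\zeta^{\mathsf T}H\zeta,\qquad\zeta_l=d_l'H_{jl}^2.
$$

We have $|d'|\le d$ and $d''\le d$. By (4), $H_{jl}^2\le g\le1$ and $\sum_ld_lH_{jl}^2\le g$. Hence

$$
|g'|\le g,\qquad g''\ge-g^2.
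$$

The first bound gives

$$
\Delta\ge g(t)\int_0^1(1-|t-t'|)\,\mathrm dt'=g(t)\{1/2+t(1-t)\},
$$

so $t(1-t)g(t)\le\Delta/3$. The error formula for the trapezoidal rule and the second bound now give

$$
\Delta-\frac{g(0)+g(1)}2=-\frac12\int_0^1t(1-t)g''(t)\,\mathrm dt\le\frac{\Delta^2}6. \tag{13}
$$

Let $\tau=p(w_j)-1/2$. Then $d(w_j)=1/4-\tau^2$, $s_j=t-1/2-\tau$ and $\tau^2\le\tau w_j/4$, so

$$
\varphi\ge g/4-(t-1/2)w_j+3\tau w_j/4.
$$

Let $X$ be the sum of the values of $\tau w_j$ at $t=0$ and $t=1$. Averaging over these two values and using (13),

$$
\frac{\varphi(0)+\varphi(1)}2\ge\frac38X-\frac{\Delta^2}{24}.
$$

Since $p(1)-1/2>0.23$, concavity of $p$ on $[0,\infty)$ gives $\tau w_j\ge0.23\min(w_j^2,1)$. Thus $X\ge0.23M^2$. Because $\Delta\le1$, also $X\ge0.115\Delta^2$. The right-hand side above is therefore at least $0.0126X\ge M^2/400$. ∎

**Proof of Theorem 3.3.** The distribution $P_0$ is invariant under $y\mapsto1-y$, and this map changes the sign of $s$ when $\beta=0$. Hence every fixed point has $\beta=0$, by Lemma 2.1.

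A fixed point minimizes $\operatorname{tr}(G\Gamma)$ over $\Gamma\in\mathbb M$, and $I$ is strictly feasible for this problem. Semi-definite programming duality gives a diagonal $\Lambda$ with $G-\Lambda\succeq0$ and $(G-\Lambda)\Sigma=0$. Consequently,

$$
\Lambda\preceq G\preceq(\Sigma+4I)^{-1},\qquad\Lambda_{jj}=(G\Sigma)_{jj}=\mathbb E\{d(w_j)H_{jj}-s_jw_j\}. \tag{14}
$$

Let $\delta_j=P_0(Y_j=1\mid Y_{-j})-1/2$, where $Y_{-j}$ omits the $j$th response. By Lemma C.1, the conditional mean of $\varphi$ given $Y_{-j}$ is at least

$$
(1-2|\delta_j|)\frac{M^2}{400}-2|\delta_j|M\ \ge\ \frac{M^2}{800}-805\,\delta_j^2\ \ge\ \frac{\nu_j(\Sigma)^2}{5000}-805\,\delta_j^2.
$$

The variable $\mathrm E\{p(W_j)-1/2\mid W_{-j}\}$ is an odd, $1/4$-Lipschitz function of $\mathrm E(W_j\mid W_{-j})$, and the latter has variance at most $\rho$. Conditioning this variable on $Y_{-j}$ gives $\delta_j$, so $\mathbb E\delta_j^2\le\rho/16$. Thus

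$$
\Lambda_{jj}\ge\nu_j(\Sigma)^2/5000-51\rho.
$$

Evaluating the matrix inequality in (14) at $f$ proves (5).

For (6), write $\alpha=\alpha(\Sigma)\le1$. We may assume $\alpha>0$ and $\rho\le1/2$. Since $\Sigma\succeq\alpha\Sigma_0$, we have $\nu_j(\Sigma)\ge\alpha/2$ and $\lambda_1(\Sigma)\ge\alpha\lambda_1(\Sigma_0)$. Then (5) gives

$$
\alpha^2\le4C\big[\{\alpha\lambda_1(\Sigma_0)\}^{-1}+\rho\big],
$$

which implies (6) after enlarging $C$. The claim for $P_n$ follows from Lemma 2.1 and continuity of $\alpha$. ∎

### D Proof of Theorem 4.1

First take $P=P_0$, so that $x=2y-1$ has independent random signs as coordinates. If $\beta^{(k)}=0$, then $z$ is odd and $D$ is even in $x$. The function $h$ is then even and strictly convex in $\beta'$, so $\beta^{(k+1)}=0$. We may therefore write $h(\Sigma')$ for $h(0,\Sigma')$.

Call a number *moderate* if it is at most $(\log r)^C$ in absolute value, with $C$ depending only on $k$. Call a random variable moderate if each of its $L^q$ norms, $q<\infty$, has such a bound, with $C$ also depending on $q$. Sums and products of moderate variables are moderate. Since the left-hand side of (8) is bounded, we may assume $r$ is large.

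We prove by induction that

$$
\sum_{i=1}^r\Big\{\frac{\lambda_i(\Sigma^{(k)})-v_k}{1+\lambda_i(\Sigma^{(k)})}\Big\}^2\quad\text{is moderate}. \tag{15}
$$

This holds for $k=0$. Assume it for $k$, and abbreviate

$$
\Sigma=\Sigma^{(k)},\quad v=v_k,\quad v'=v_{k+1},\quad \omega=\omega_k,\quad \sigma=1-p(\omega),\quad d_*=d(\omega),\quad\gamma=\sigma+d_*\omega.
$$

Then $\omega=v\sigma$ and $1/5<d_*\le1/4$. Expanding (7) shows that $\gamma^2/d_*=1+d_*v'$.

**Step 1: The expansion points are close to $\omega x$.** Define

$$
b=\sigma(I+d_*\Sigma)^{-1}(\Sigma-vI)x,\qquad w^\circ=\omega x+b,\qquad\zeta=p(\omega x)+d_*b-p(w^\circ).
$$

By (15) and the Khintchine inequality, $M=|b|^2$ is moderate. Taylor's theorem gives $\|\zeta\|_1\le M$.

Since $y=p(\omega x)+\sigma x$, we have $w^\circ=\Sigma\{y-p(w^\circ)-\zeta\}$. Put $g=w-w^\circ$ and $\tau=p(w)-p(w^\circ)$. Then $g=\Sigma(\zeta-\tau)$ and $g_j\tau_j\ge0$. The unit diagonal of $\Sigma$ implies $\|\Sigma a\|_\infty^2\le a^{\mathsf T}\Sigma a$ for every $a$. Hence

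$$
\|g\|_\infty^2+g^{\mathsf T}\tau\le g^{\mathsf T}\zeta\le M\|g\|_\infty.
$$

It follows that $\|g\|_\infty\le M$ and $g^{\mathsf T}\tau\le M^2$.

If $|b_j|\le1$, then $|w_j^\circ|\le3/2$, so $g_j\tau_j\ge c_0g_j^2/(1+M)$ for an absolute $c_0>0$. There are at most $M$ other indices. Therefore $|g|^2\le CM^2(1+M)$, and $X=1+|w-\omega x|$ is moderate.

Let $\Delta=D-d_*I$ and $\tilde y=Dz=y-p(w)+Dw$. The functions $d(t)$ and $t\,d(t)-p(t)$ are $1$-Lipschitz, so

$$
\|\Delta\|_F\le X,\qquad|\tilde y-\gamma x|\le X. \tag{16}
$$

**Step 2: The objective is a Lipschitz perturbation of a function of the eigenvalues.** Let $\mathbb M_\le$ be the set of positive semi-definite matrices with diagonal elements at most one. For $\Sigma'\in\mathbb M_\le$, put

$$
Q=\Sigma'(I+d_*\Sigma')^{-1},\qquad H'=(I+\Sigma'D)^{-1}\Sigma'=(I+Q\Delta)^{-1}Q.
$$

Up to a constant, $h(\Sigma')=\mathbb E\{\log\det(I+\Sigma'D)-\tilde y^{\mathsf T}H'\tilde y\}$. Using $I+\Sigma'D=(I+d_*\Sigma')(I+Q\Delta)$ and $\mathbb Exx^{\mathsf T}=I$, we obtain

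$$
h(\Sigma')=\text{constant}+L(\Sigma')+\mathcal E(Q), \tag{17}
$$

where

$$
L(\Sigma')=\sum_i(t_i-1-\log t_i),\qquad t_i=\frac{1+d_*v'}{1+d_*\lambda_i(\Sigma')}\in(0,2],
$$

$$
\mathcal E(Q)=\mathbb E\{\log\det(I+Q\Delta)-\tilde y^{\mathsf T}H'\tilde y+\gamma^2x^{\mathsf T}Qx\}.
$$

The set of possible $Q$ is convex, because $\Sigma'=Q(I-d_*Q)^{-1}$ is an operator convex function of $Q$. We show that $\mathcal E$ has a moderate Lipschitz constant on this set in the Frobenius norm. Its gradient is

$$
\mathbb E\{\Delta-\Delta H'\Delta-\hat y\hat y^{\mathsf T}+\gamma^2xx^{\mathsf T}\},\qquad\hat y=\tilde y-\Delta H'\tilde y. \tag{18}
$$

By (16), the set $\mathcal T=\{j:D_{jj}<d_*/2\}$ has at most $CX^2$ elements. For $a$ in the range of $\Sigma'$, and with $\Sigma'^{+}$ the pseudo-inverse,

$$
a^{\mathsf T}(\Sigma'^{+}+D)a\ge\|a\|_\infty^2+\frac{d_*}2\sum_{j\notin\mathcal T}a_j^2\ge\frac{|a|^2}{|\mathcal T|+2/d_*}.
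$$

The matrix $H'$ is the inverse of this form on that range, so its operator norm satisfies $\|H'\|\le CX^2$. Thus $\|\Delta-\Delta H'\Delta\|_F$ is moderate.

Next, $\|Q\|\le5$, so Hoeffding's inequality shows that $\|Qx\|_\infty$ is moderate. By (16), so is $\|Q\tilde y\|_\infty$. Since $H'=Q-H'\Delta Q$,

$$
|\Delta H'\tilde y|\le(1+\|H'\|)\,\|\Delta\|_F\,\|Q\tilde y\|_\infty.
$$

Hence $\eta=\hat y-\gamma x$ has moderate norm. Bessel's inequality gives $\|\mathbb Ex\eta^{\mathsf T}\|_F^2\le\mathbb E|\eta|^2$. Expanding $\hat y\hat y^{\mathsf T}$ now shows that (18) has moderate Frobenius norm. All bounds are uniform in $\Sigma'\in\mathbb M_\le$. Let $\ell\ge1$ be a moderate Lipschitz constant for $\mathcal E$.

**Step 3: All but a few eigenvalues are near $v'$.** Let $\hat\Sigma=\Sigma^{(k+1)}$, with eigenvalues $\lambda_i$. For $\Sigma'\in\mathbb M_\le$, put $f_j=(1-\Sigma'_{jj})^{1/2}$, so that $\Sigma'+ff^{\mathsf T}\in\mathbb M$. Adding $ff^{\mathsf T}$ does not increase the quadratic term in (3). It increases the log-determinant by at most $\log(1+r/4)$. Global optimality therefore gives

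$$
h(\hat\Sigma)\le h(\Sigma')+\log(1+r/4)\qquad\text{for all }\Sigma'\in\mathbb M_\le. \tag{19}
$$

Take $\Sigma'=v'I$, for which $L=0$. Since $(t-1)^2\le4(t-1-\log t)$ on $(0,2]$, the matrices $Q$ for $\hat\Sigma$ and $v'I$ differ by at most $CL(\hat\Sigma)^{1/2}$ in Frobenius norm. By (17) and (19),

$$
L(\hat\Sigma)\le\log(1+r/4)+C\ell L(\hat\Sigma)^{1/2}.
$$

Hence $L(\hat\Sigma)$ is moderate. The same scalar inequality then proves (15) for $k+1$.

**Step 4: One eigenvalue carries the remainder.** By (15), only a moderate number of the $\lambda_i$ exceed $2$, and the others sum to at most $v'r+o(r)$. Since $\operatorname{tr}\hat\Sigma=r$ and $v'\le1/4$, the ratio $r/\lambda_1$ is moderate.

Suppose $\lambda_2>\ell$, and form $\Sigma'\in\mathbb M_\le$ by replacing $\lambda_1$ and $\lambda_2$ with $\ell$. This changes $Q$ by at most $C/\ell$ in Frobenius norm, and so changes $\mathcal E$ by at most $C$. It decreases $L$ by at least $\log(\lambda_1\lambda_2/\ell^2)-C$. By (19), $\lambda_1\lambda_2\le C\ell^2r$. In either case, then, $\lambda_2$ is moderate.

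Together with (15), this gives

$$
\hat\Sigma=v'I+aa^{\mathsf T}+F,
$$

where $a$ is a leading eigenvector with $|a|^2=\lambda_1-v'$ and $\|F\|_F$ is moderate. The diagonal constraint says $a_j^2=1-v'-F_{jj}$. Let $u_j$ be the sign of $a_j$, chosen arbitrarily if $a_j=0$. Then $|a-\sqrt{1-v'}\,u|\le2\|F\|_F$, and hence

$$
\|aa^{\mathsf T}-(1-v')uu^{\mathsf T}\|_F\le4\sqrt r\,\|F\|_F.
$$

This proves (8) for $k+1$ and every choice of minimizers.

Finally, fix $r$ and take $P=P_n$. The minimizing $\beta'$ in (3) is continuous in $\Sigma'$, $P$ and the previous iterate, and $\mathbb M$ is compact. By induction on $k$, almost surely the $k$th iterates are bounded and every limit point is a possible $k$th iterate for $P_0$. The last claim follows. ∎
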